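\documentclass[12pt]{article}

\usepackage{fullpage,times,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\artanh}{\operatorname{artanh}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{The Complexity of Solving $Ax=b$ Given Its QR Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many matrix-vector products are needed to solve an $n\times n$ system $Ax=b$ with condition number $\kappa$, when $A=QR$ and the algorithm may multiply by $A$ and by $Q^\top$. This amounts to solving a triangular system without transposes. For every fixed $\kappa>1$ and fixed accuracy, we show that the answer is $n^{\Theta(1-1/\kappa)}$, even for randomized algorithms: The condition number enters the \emph{exponent of the dimension}. This exponent never exceeds $1/2$, because $2\lceil\sqrt n\,\rceil$ products solve any triangular system to any accuracy. For deterministic algorithms, it tends to $1/2$ as $\kappa$ grows. When transposes are allowed, the complexity for relative error $\varepsilon$ is $\Theta(\min\{\sqrt n,\kappa\log(1/\varepsilon)\})$.
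\end{abstract}

\section{Introduction}

Consider the task of finding a vector $x$ such that
\begin{equation}\label{eq:goal}
\norm{Ax-b}\le\varepsilon\norm b~,
\end{equation}
where $A$ is an $n\times n$ matrix with condition number at most $\kappa$, available only through matrix-vector products. \citet{DEM} recently settled its worst-case randomized complexity. It is $\Theta(\kappa\log(1/\varepsilon))$ in high dimension if both $A$ and $A^\top$ can be applied, and $\Theta(n)$ without $A^\top$, even when $\kappa=1$. \citet{Shamir} gave a short proof of the first bound, which has a notable by-product. For symmetric $A=UDU^\top$, the bound survives if the oracle is strengthened to $x\mapsto(Ax,U^\top x)$. Thus, one-way access to the orthogonal factor of the spectral decomposition is useless.

In this note, we ask what the same oracle is worth for a factorization that is actually used to solve linear systems. Namely, we study
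\begin{equation}\label{eq:oracle}
x\mapsto(Ax,\,Q^\top x)~,\qquad\text{where $A=QR$ is the QR factorization.}
\end{equation}
One might expect a dimension-free answer. The hard instances behind the $\Theta(n)$ bound are orthogonal, and are now solved with one query. Moreover, if $Q$ were the orthogonal \emph{polar} factor, then $Q^\top A$ would be positive definite, and $O(\sqrt\kappa\log(1/\varepsilon))$ queries would suffice. We show that the QR oracle behaves differently from all of these. For every fixed $\kappa>1$, its complexity is polynomial in $n$, with an exponent of order $1-1/\kappa$.

The underlying problem is to invert a triangular (that is, causal) linear map using only forward evaluations. We are not aware of earlier complexity bounds for it, beyond the $n$ products of forward substitution; see \citet{HHT} for a review of transpose-free computation. The closest work is by \citet{Chen}, who determine the transpose-free complexity for \emph{normal} matrices in terms of the location of their eigenvalues. The lower bounds cited above all use normal matrices with a rotation-invariant distribution. These are not available here, since a normal triangular matrix is diagonal. In fact, every eigenvalue of our hard instances equals $1$.

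We borrow several tools. The conditioning property of random rotations is used as in \citet{DEM} and \citet{Shamir}, and resisting oracles go back to \citet{NY}. Our hard instances involve the classical lens maps \citep{Shapiro}, a rational approximation of the Cauchy kernel familiar from the ADI method \citep[see][]{BT}, and a chain of rotations similar to that of \citet{HHL}. Our algorithms combine exponential weighting of causal operators \citep{Bielecki} with simultaneous probing of columns \citep{CPR}, and with Newton's iteration along a homotopy \citep{Pan}.

\section{Setup and Main Results}

We state the results for a real, nonsingular, lower triangular $n\times n$ matrix $L$, and return to \eqref{eq:oracle} afterwards. An algorithm is given $b$, $\varepsilon$, and an upper bound $\kappa$ on the condition number of $L$. It chooses queries $x_1,\ldots,x_T$ adaptively, and its last query is its output. The \emph{one-sided} oracle answers with $Lx_t$, and the \emph{two-sided} oracle with $(Lx_t,L^\top x_t)$. Arithmetic is exact, and only queries are counted. An algorithm \emph{achieves error $\varepsilon$} if, for all such $L$ and $b$, we have $\norm{Lx_T-b}\le\varepsilon\norm b$ with probability at least $2/3$.

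Our main result is the following lower bound:

\begin{theorem}\label{thm:lower}
Fix $\kappa>1$, and let
\[
\alpha:=\frac2\pi\arcsin\left(\frac{\kappa-1}{\kappa+1}\right)\in(0,1)~.
\]
Any randomized algorithm that achieves error $1/2$ with the one-sided oracle satisfies
\[
T~\ge~c_\kappa\, n^{\alpha/(2+\alpha)}~.
\]
Any deterministic one satisfies $T\ge c_{\kappa,\gamma}\,n^{\gamma}$ for every $\gamma<\alpha/(1+\alpha)$. Here $c_\kappa,c_{\kappa,\gamma}>0$ do not depend on $n$. Both bounds hold even if all diagonal entries of $L$ equal $1$.
\end{theorem}

It is complemented by two algorithms, and by a tight bound for the two-sided oracle:

\begin{theorem}\label{thm:upper}
For any $\kappa\ge1$ and $0<\varepsilon\le1/2$, some deterministic algorithm achieves error $\varepsilon$ with the one-sided oracle, using
\[
T~\le~\min\left\{2\lceil\sqrt n\,\rceil~,~C\,(10\kappa n)^{2(\kappa-1/\kappa)}\log(1/\varepsilon)\right\}
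\]
queries, where $C$ is a universal constant.
\end{theorem}

\begin{theorem}\label{thm:two}
For any $\kappa\ge2$ and $0<\varepsilon\le1/4$, the number of two-sided queries needed to achieve error $\varepsilon$ is $\Theta\left(\min\{\sqrt n,\kappa\log(1/\varepsilon)\}\right)$, for both randomized and deterministic algorithms.
\end{theorem}

For fixed $\kappa$ and $\varepsilon$, the first two theorems place the exponent of $n$ between $\frac1{10}(1-1/\kappa)$ and $5(1-1/\kappa)$. As $\kappa\to\infty$, the deterministic lower and upper exponents both tend to $1/2$, while the randomized lower exponent tends to $1/3$. We do not close this last gap, nor do we determine the exact exponent for a given $\kappa>1$. By \thmref{thm:two}, order $\sqrt n$ is optimal for randomized algorithms as well once $\kappa\log(1/\varepsilon)\ge\sqrt n$.

\textbf{Equivalence to the QR oracle.} Reversing the order of the coordinates turns $R$ into a lower triangular matrix with the same condition number as $A$. The oracle in \eqref{eq:oracle} provides $Q^\top b$ in one query and $Rx=Q^\top(Ax)$ in two, and $\norm{Ax-b}=\norm{Rx-Q^\top b}$. Hence \thmref{thm:upper} solves \eqref{eq:goal} with at most $2T+1$ queries. Conversely, if $A$ is upper triangular with unit diagonal, then $Q=I$, so \thmref{thm:lower} applies unchanged. The hard instances of \thmref{thm:two} also have unit diagonal, so it gives the complexity when $Q,Q^\top,R$ and $R^\top$ can all be applied.

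\section{Proof of \thmref{thm:lower}}

Starting from a unitary matrix $Z$, we build a well-conditioned triangular matrix with $m\times m$ blocks. Multiplying by it takes many consecutive applications of $Z^*$, but only one parallel application of $Z$. Inverting it takes about $m^\alpha$ consecutive applications of $Z$. We then show that these cannot be avoided.

We work over $\C$. A complex triangular $n'\times n'$ matrix with unit diagonal is also a real one of size $2n'$, with the same condition number. Padding it with an identity block does not change the condition number either, so it yields an instance in every dimension $n\ge2n'$. We write $x[i]$ for the $i$-th block of a vector $x$. In this section, asymptotic notation hides dependence on $\kappa$, and $m$ is larger than a suitable constant depending on $\kappa$.

\subsection{Step 1: A Well-Conditioned Triangular Matrix}

Let $S$ be the $m\times m$ lower shift matrix, let $r:=(40\kappa)^{-1/m}$, and let $\br$ be the unit vector in the direction of $(1,r,\ldots,r^{m-1})$. If $h$ is analytic on the unit disk and $|h|\le H$, then
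\begin{equation}\label{eq:toeplitz}
\norm{h(S)}\le H~,\qquad
\norm{\br^\top h(S)-h(r)\br^\top}~\le~\frac{Hr^m}{\sqrt{1-r^{2m}}}~\le~\frac{H}{39\kappa}~.
\end{equation}
To see this, view $x\in\C^m$ as the coefficients of a polynomial $x(z)$. The Taylor coefficients of $h(z)x(z)$ have $\ell_2$ norm at most $H\norm x$, and the first $m$ of them form $h(S)x$. By Cauchy--Schwarz, the others contribute at most $H\norm xr^m/\sqrt{1-r^2}$ to the value $h(r)x(r)$. Dividing by the norm of $(1,r,\ldots,r^{m-1})$ gives \eqref{eq:toeplitz}.

Suppose that $h(z,\zeta)=\sum_kz^kh_k(\zeta)$ also depends continuously on a point $\zeta$ of the unit circle. For a unitary operator $Z$ on a Hilbert space $\Hcal$, define $h(S,Z):=\sum_kS^k\otimes h_k(Z)$, acting on $\Hcal^m$. By the spectral theorem, the bounds in \eqref{eq:toeplitz} carry over to $h(S,Z)$.

Now, for $|z|\le1$ and $|\zeta|=1$, define
\[
a(z):=\tanh\bigl(\alpha\artanh(rz)\bigr)~,\qquad
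f(z,\zeta):=\frac{1-a(z)\zeta}{1-a(z)\bar\zeta}~.
\]
Equivalently, $\frac{1-a(z)}{1+a(z)}=\left(\frac{1-rz}{1+rz}\right)^\alpha$, so $a$ maps the disk into a lens around its real diameter. Since $a(0)=0$, the matrix $M:=a(S)$ is strictly lower triangular. Therefore
\[
L_Z:=f(S,Z)=(I-M\otimes Z)(I-M\otimes Z^*)^{-1}
\]
is block lower triangular, with identity blocks on the diagonal. We also set
\begin{equation}\label{eq:sigma}
\lambda:=a(r)\in(0,1)~,\qquad
\sigma^2:=\frac1{1-\lambda^2}=\frac1{(1+\lambda)^2}\left(\frac{1+r^2}{1-r^2}\right)^\alpha=\Theta(m^\alpha)~.
\end{equation}

\begin{lemma}\label{lem:matrix}
For every unitary $Z$, both $\norm{L_Z}$ and $\norm{L_Z^{-1}}$ are at most $\sqrt\kappa$. Moreover, given $g\in\Hcal$, let
\[
b:=\br\otimes(I-\lambda Z^*)^{-1}g~,\qquad y^\star:=(I-\lambda Z)^{-1}g~.
\]
If $\norm{L_Zx-b}\le0.55\norm b$, then $\hat y:=\sum_i\br_ix[i]$ satisfies $\norm{\hat y-y^\star}\le0.6\norm{y^\star}$.
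\end{lemma}

\begin{proof}
For $\zeta\ne-1$, let $W=\frac{1-a(z)}{1+a(z)}$ and $\omega=\frac{1-\bar\zeta}{1+\bar\zeta}$, so that $|f|=|W-\omega|/|W+\omega|$. Since $\omega$ is imaginary and $|\arg W|\le\alpha\pi/2$,
\[
|2\Re(W\bar\omega)|~\le~\sin(\alpha\pi/2)\left(|W|^2+|\omega|^2\right)~=~\frac{\kappa-1}{\kappa+1}\left(|W|^2+|\omega|^2\right).
\]
Hence $1/\kappa\le|f|^2\le\kappa$, which also holds at $\zeta=-1$. The first claim follows by applying \eqref{eq:toeplitz} to $f$ and $1/f$.

For the second claim, note that $F:=f(r,Z)=(I-\lambda Z)(I-\lambda Z^*)^{-1}$ is unitary, because $\lambda$ is real. Also $b=\br\otimes Fy^\star$, so $\norm b=\norm{y^\star}$. By the first claim, $\norm x\le1.55\sqrt\kappa\norm b$. Using \eqref{eq:toeplitz} again,
\[
\norm{\hat y-y^\star}=\norm{F\hat y-Fy^\star}
\le\norm{(\br^\top\otimes I)(L_Zx-b)}+\frac{\sqrt\kappa}{39\kappa}\norm x
\le\left(0.55+\frac{1.55}{39}\right)\norm{y^\star}~.\qedhere
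\]
\end{proof}

\subsection{Step 2: Products with $Z^*$ Cannot Replace Products with $Z$}

We use the following standard fact, which follows by induction from the invariance of Haar measure (cf.\ \citealp[Lemma~3]{Shamir}; \citealp[Theorem~3.1]{DEM}):

\begin{lemma}\label{lem:haar}
Let $Z$ be a uniformly random unitary (or real orthogonal) matrix, and let a deterministic algorithm adaptively multiply vectors by $Z$ and $Z^*$. Let $\Dcal$ be the span of the inputs to $Z$ and the outputs of $Z^*$ so far. Given the history, $Z|_{\Dcal^\perp}$ is a uniformly random isometry onto $(Z\Dcal)^\perp$. If several independent matrices are queried, they remain independent given the history.
\end{lemma}

We call $V:=Z\Pi_\Dcal$ the \emph{known part} of $Z$, where $\Pi_\Dcal$ is the orthogonal projection onto $\Dcal$. After orthogonalizing the queries and dropping redundant ones, each product has the effect
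\begin{equation}\label{eq:update}
V\leftarrow V+wv^*~,\qquad\text{for unit vectors }v\in\Dcal^\perp,~w\in(Z\Dcal)^\perp~.
\end{equation}
In a \emph{forward} product (with $Z$), the algorithm picks $v$, and $w$ is uniformly random. In a \emph{backward} product (with $Z^*$), it picks $w$, and $v$ is uniformly random. A \emph{batch} is a run of consecutive forward products, whose inputs are all picked before any is answered.

\begin{lemma}\label{lem:batches}
Let $Z$ be a uniformly random $N\times N$ unitary matrix, $g$ a fixed unit vector, and $y^\star=(I-\lambda Z)^{-1}g$. Suppose a deterministic algorithm makes at most $q$ products, with the forward ones arranged in at most $T$ batches, and that $N\ge10^4\max\{q,\sigma^2\}$. If its output satisfies $\norm{\hat y-y^\star}\le0.6\norm{y^\star}$ with probability at least $2/3$, then $T+1\ge\sigma^2/20000$.
\end{lemma}

\begin{proof}
Let $P$ and $P'$ be the projections onto $\Dcal^\perp$ and $(Z\Dcal)^\perp$. Their ranks are always at least $N/2$. Write $\E_h$ for expectation given the current history, and define
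\[
G:=(I-\lambda V)^{-1}~,\qquad y:=Gg~,\qquad\Gamma:=\lambda PGP'~.
\]
By Lemma~\ref{lem:haar}, the conditional law of $Z-V$ is invariant under multiplication by a unit scalar. The mean value property of $\omega\mapsto(I-\lambda V-\lambda\omega(Z-V))^{-1}$ on the unit disk then gives $G=\E_h(I-\lambda Z)^{-1}$. In particular, $G$ and $y=\E_hy^\star$ are bounded martingales. We will show that $\E\norm y^2$ grows slowly, and that success requires it to be large. We start with three observations:
\begin{enumerate}
\item For a unit vector $w\in(Z\Dcal)^\perp$, the sum $Gw=w+\lambda VGw$ is orthogonal. Therefore $\norm{Gw}^2=1+\lambda^2\norm{Gw}^2-\norm{\Gamma w}^2$, or
\begin{equation}\label{eq:energy}
\norm{Gw}^2=\sigma^2\left(1-\norm{\Gamma w}^2\right)~.
\end{equation}
In particular, $\norm\Gamma<1$.
\item Since $y-g=\lambda Vy$, we have $\norm{y-g}^2=\lambda^2(\norm y^2-\norm{Py}^2)$. At any stopping time, $\E y=g$, so $\E\norm y^2=1+\E\norm{y-g}^2$. Together, these give
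\begin{equation}\label{eq:Py}
\E\norm{Py}^2\le1~.
\end{equation}
\item We have $G+G^*-I=G(I-\lambda^2VV^*)G^*\succeq GP'G^*$. The trace of the left-hand side is thus a nonnegative martingale starting at $N$. We halt the algorithm, with an arbitrary output, if this trace ever exceeds $100N$. By the maximal inequality, the success probability remains above $0.65$. Now $\norm{GP'}_F^2\le100N$ before every product.
\end{enumerate}

By the Sherman--Morrison formula, the update in \eqref{eq:update} changes $y$ by
\[
\Delta y=\frac{\lambda\,v^*y}{1-\beta}\,Gw~,\qquad\text{where }\beta:=v^*\Gamma w~.
\]
In the second moments below, averaging over the phase of the random vector replaces $|1-\beta|^{-2}$ by $(1-|\beta|^2)^{-1}$. Also, $\norm{Gw}^2\le\sigma^2(1-|\beta|^2)$ by \eqref{eq:energy}. For a backward product, we get
\begin{equation}\label{eq:back}
\E_h\norm{\Delta y}^2~\le~\sigma^2\,\E_h|v^*y|^2~\le~\frac{2\sigma^2}N\norm{Py}^2~.
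\end{equation}
For a forward product, we use $\frac{\norm{Gw}^2}{1-|\beta|^2}\le\norm{Gw}^2+\sigma^2|\beta|^2$, together with $\E_h\norm{Gw}^2\le200$ and $\E_h|\beta|^2\le2/N$, to get
\begin{equation}\label{eq:forward}
\E_h\norm{\Delta y}^2\le202\,|v^*y|^2~.
\end{equation}

Next, we sum the terms $|v^*y|^2$ over a batch. Its orthonormalized inputs are all determined when it starts. Let $v'$ be an input that comes after $v$, and let $\beta':=(v')^*\Gamma w$. Since $|\beta|^2+|\beta'|^2\le1$, the update caused by $v$ satisfies
\[
\E_h|(v')^*\Delta y|^2~=~|v^*y|^2\,\E_h\frac{|\beta'|^2}{1-|\beta|^2}
~\le~|v^*y|^2\,\E_h\left(|\beta'|^2+|\beta|^2\right)~\le~\frac4N|v^*y|^2~.
\]
Let $X$ be the expected sum of $|v^*y|^2$ over the answered inputs of the batch, each evaluated just before it is answered. At the start of the batch, these terms sum to at most $\norm{Py}^2$. Since martingale increments are orthogonal, \eqref{eq:Py} implies $X\le1+(4q/N)X$, and so $X\le2$. Combining this with Eqs.~(\ref{eq:Py})--(\ref{eq:forward}), the final value of $y$ satisfies
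\begin{equation}\label{eq:growth}
\E\norm y^2~\le~1+\frac{2q\sigma^2}N+404\,T~\le~0.0002\,\sigma^2+404(T+1)~.
\end{equation}

It remains to bound $\E\norm y^2$ from below. By the Poisson kernel expansion,
\[
\norm{y^\star}^2/\sigma^2=1+\sum_{k\ne0}\lambda^{|k|}\,g^*Z^kg~.
\]
The terms of this series are orthogonal in $L^2$, since multiplying $Z$ by a unit scalar preserves its law. For $k\ne0$, we have $\E|\tr Z^k|^2=\min\{|k|,N\}$ \citep[Theorem~2.1]{DE}. By invariance we may average over a uniformly random unit vector $g$, which gives
\[
\E|g^*Z^kg|^2=\frac{N+\E|\tr Z^k|^2}{N(N+1)}\le\frac2N~.
\]
Hence $\E\bigl|\norm{y^\star}/\sigma-1\bigr|\le\E\bigl|\norm{y^\star}^2/\sigma^2-1\bigr|\le2\sigma/\sqrt N\le0.02$. Let $u$ be the unit vector in the direction of $\hat y$ (any fixed unit vector if $\hat y=0$). The ratio $\Re(u^*y^\star)/\norm{y^\star}$ is at least $0.8$ on success, and always at least $-1$. As $u$ is determined by the history,
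\[
\E\norm y~\ge~\E\Re(u^*y^\star)~\ge~(0.65\cdot0.8-0.35-0.02)\,\sigma~=~0.15\,\sigma~.
\]
Squaring this and comparing with \eqref{eq:growth} proves the lemma.
\end{proof}

\subsection{Step 3: Randomized Algorithms}

Suppose an algorithm achieves error $1/2$ in dimension $n$ with $T$ queries. By \eqref{eq:sigma}, and since $\alpha<1$, we can pick $m=O(T^{1/\alpha})$ such that
\[
20000(T+1)<\sigma^2\le m~,\qquad\lambda^m\le e^{-m/(2\sigma^2)}\le0.01~.
\]
Let $q:=m(2T+1)$ and $N:=10^4q$, and assume for contradiction that $n\ge2mN$. With $Z,g$ as in Lemma~\ref{lem:batches}, we run the algorithm on $L_Z$ and
\[
b':=\br\otimes\sum_{k=0}^{m-1}(\lambda Z^*)^kg~.
\]
Forming $b'$ takes at most $m$ backward products. To answer a query $x$, we first compute
\[
u[i]=x[i]+Z^*\sum_{j<i}M_{ij}u[j]\qquad(i=1,\ldots,m)
\]
with $m$ backward products. We then obtain all the blocks $(L_Zx)[i]=u[i]-Z\sum_{j<i}M_{ij}u[j]$ from a single batch of size $m$.

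The vector $b$ of Lemma~\ref{lem:matrix} satisfies $\norm{b-b'}=\lambda^m\norm b$. So whenever the algorithm succeeds, $\norm{L_Zx_T-b}\le0.55\norm b$, and that lemma provides $\hat y$ with $\norm{\hat y-y^\star}\le0.6\norm{y^\star}$. For some fixed value of the algorithm's random seed, this happens with probability at least $2/3$ over $Z$, contradicting Lemma~\ref{lem:batches}. We conclude that $n<2mN=O(T^{1+2/\alpha})$, which is the first bound of the theorem.

\subsection{Step 4: Deterministic Algorithms}

Above, the blocks had size of order $mT$, because one query exposes $Z$ on about $m$ vectors. Against a deterministic algorithm, we can rotate each block separately, and reduce this size to $O(T\log m)$. We will prove that for every $\kappa'>\kappa$, a deterministic algorithm that achieves error $1/2$ for condition number $\kappa'$ satisfies
\begin{equation}\label{eq:det}
n=O\left(T^{1+1/\alpha}\log(2T)\right)~,
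\end{equation}
with constants now depending on $\kappa'$ too. This suffices, since $\alpha$ is continuous in $\kappa$. Pick $m=O(T^{1/\alpha})$ such that $0.4\,\sigma^2>T$.

We first approximate $f$ by a function with few poles. Write $\xi:=\bar\zeta=1/\zeta$, and fix a small $\delta>0$. Let $t_1,\ldots,t_J$ list the numbers $\tanh(j)$ for all integers $|j|\le1+\artanh r$, each repeated $\ell$ times, and let
\[
B(\xi):=\prod_{j=1}^J\frac{\xi-t_j}{1-t_j\xi}~,\qquad d(\xi):=\xi\prod_{j=1}^J(1-t_j\xi)~.
\]
For $|z|\le1$, we have $a(z)=\tanh s$ with $|\Re s|\le\artanh r$ and $|\Im s|\le\alpha\pi/4$. The factors of $B(a(z))$ are the numbers $\tanh(s-j)$, all of modulus below $1$. For the integer $j$ nearest to $\Re s$, this modulus is bounded away from $1$ in terms of $\alpha$ alone. Thus a constant $\ell$ ensures $|B(a(z))|\le\delta/(1+\sqrt\kappa)$, and then $J=O(\log m)$. Define
\[
\tilde f(z,\zeta):=1+\bigl(f(z,\zeta)-1\bigr)\bigl(1-B(a(z))B(\xi)\bigr)~,\qquad\tilde L_Z:=\tilde f(S,Z)~.
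\]
Since $\tilde f(0,\zeta)=1$, the diagonal blocks of $\tilde L_Z$ are identities. Since $|B(\xi)|=1$, we have $|\tilde f-f|\le\delta$, and so $\norm{\tilde L_Z-L_Z}\le\delta$. We choose $\delta$, depending only on $\kappa$ and $\kappa'$, such that $\tilde L_Z$ has condition number at most $\kappa'$, and
\begin{equation}\label{eq:perturb}
\norm{\tilde L_Zx-b}\le\tfrac12\norm b\quad\Longrightarrow\quad\norm{L_Zx-b}\le0.55\norm b~.
\end{equation}

Abbreviating $a=a(z)$, we have $f-1=\frac{a(\xi^2-1)}{\xi(1-a\xi)}$. If $a\neq 0$, the polynomial $\prod_j(1-t_j\xi)-B(a)\prod_j(\xi-t_j)$ vanishes at $\xi=1/a$, which cancels the factor $1-a\xi$. So for every $z$, the function $d(\xi)\tilde f(z,\zeta)$ is a polynomial in $\xi$ of degree at most $J+1$. The same then holds for $d(\xi)\tilde f_k(\zeta)$, where $\tilde f_k$ are the Taylor coefficients in $z$. Consider the strictly increasing spaces of functions on the circle,
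\[
\Kcal_t:=\left\{\frac{p(\xi)}{(1-\lambda\xi)\,d(\xi)^t}~:~\deg p\le t(J+1)\right\}~.
\]
We have just shown that $\tilde f_k\Kcal_t\subseteq\Kcal_{t+1}$ for all $k$. Also, each function in $\Kcal_t$ is $\zeta^t$ times a power series in $\xi$, so its Fourier series contains no $\zeta^k$ with $k>t$.

Next, we discretize the circle. For $u,v\in\Kcal_{2T}$, the product $u\bar v$ is a trigonometric polynomial of degree at most $2T(J+1)$, divided by a fixed positive continuous function. By Carath\'eodory's theorem, some probability measure $\mu$ on $N\le4T(J+1)+2$ points integrates all these products exactly as the uniform measure does. Take $\Hcal=L^2(\mu)\cong\C^N$, which therefore contains $\Kcal_{2T}$ isometrically. Let $Z$ be multiplication by $\zeta$, and let $g=1$. The vector $b$ of Lemma~\ref{lem:matrix} then lies in $\Kcal_0^m$.

Assume for contradiction that $n\ge2mN$. We run the algorithm on $b$ and $U\tilde L_ZU^*$, where $U=\operatorname{diag}(U_1,\ldots,U_m)$ is unitary. This matrix is lower triangular with unit diagonal. We build $U$ as the queries arrive, so that after $t$ queries, each $U_i$ is an isometry defined on a subspace of $\Kcal_{2t}$. Initially, $U_i$ is the identity on $\Kcal_0$, so $Ub=b$. The query $x_{t+1}$ is handled as follows:
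\begin{itemize}
\item If $x_{t+1}[i]$ has a nonzero component orthogonal to the current range of $U_i$, take a unit vector in $\Kcal_{2t+1}$ orthogonal to $\Kcal_{2t}$, and let $U_i$ map it to the direction of that component. This determines $v_{t+1}:=U^*x_{t+1}\in\Kcal_{2t+1}^m$.
\item Extend each $U_i$, in any isometric way, to the $i$-th block of $\tilde L_Zv_{t+1}\in\Kcal_{2t+2}^m$. This determines the answer $U\tilde L_Zv_{t+1}$.
\end{itemize}
At the end, we complete each $U_i$ to a unitary matrix. All answers are consistent with the resulting instance, so $\norm{\tilde L_Zv_T-b}\le\frac12\norm b$.

Both sides of this inequality are norms of elements of $\Kcal_{2T}^m$. It therefore remains true when $\mu$ is replaced by the uniform measure on the circle. In that space, \eqref{eq:perturb} and Lemma~\ref{lem:matrix} give a function $\hat y\in\Kcal_{2T-1}$ within distance $0.6\norm{y^\star}$ of $y^\star=\sum_{k\ge0}\lambda^k\zeta^k$. But $\hat y$ contains no $\zeta^k$ with $k\ge2T$, so
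\[
\frac{\norm{\hat y-y^\star}}{\norm{y^\star}}~\ge~\lambda^{2T}~\ge~1-\frac T{\sigma^2}~>~0.6~.
\]
This contradiction shows that $n<2mN=O(mT\log m)$, which proves \eqref{eq:det} and the theorem.

\section{Proof of \thmref{thm:upper}}

Both algorithms rest on one observation: An oracle for $L$ is also an oracle for a path of matrices, which joins $L$ to its block diagonal part.

\subsection{Step 1: Rescaling}

Split the coordinates into $m$ consecutive blocks, and let $L(z)$ be the block lower triangular matrix with blocks $z^{i-j}L_{ij}$. It is a polynomial in $z$, with $L(1)=L$ and $L(0)$ block diagonal. For $z\ne0$, we have $L(z)=E_zLE_z^{-1}$, where $E_z$ multiplies block $i$ by $z^i$. Hence, for real $r>0$, a product with $L(r)$ costs one query. Moreover, for $|z|\le1$,
\begin{equation}\label{eq:path}
\norm{L(z)}\le\norm L~,\qquad\norm{L(z)^{-1}}\le\norm{L^{-1}}~,\qquad\norm{L'(z)}\le n\norm L~.
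\end{equation}
All three matrices are polynomials in $z$, so by the maximum principle it is enough to check $|z|=1$. There, $E_z$ is unitary, and $zL'(z)=\Lambda L(z)-L(z)\Lambda$, where $\Lambda$ multiplies block $i$ by $i-\frac{m+1}2$.

Suppose the blocks have size at most $s$, and let $0<\theta<1$. We claim that $s$ queries produce a block diagonal matrix $\hat D$ with
\begin{equation}\label{eq:probe}
\norm{\hat D-L(0)}\cdot\norm{L^{-1}}\le\theta~.
\end{equation}
For $k\le s$, let $p_k$ be the indicator vector of the $k$-th coordinates of all blocks. Then $L(0)p_k$ lists the $k$-th columns of all the diagonal blocks. We form $\hat D$ by reading these columns from $L(\eta)p_k$ instead, where $\eta:=\theta/(\kappa n^{3/2})$. Since $\sum_k\norm{p_k}^2=n$, \eqref{eq:path} gives $\norm{\hat D-L(0)}_F\le\eta n^{3/2}\norm L$, as required.

\subsection{Step 2: Solving with $2\lceil\sqrt n\,\rceil$ Queries}

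Take $s=\lceil\sqrt n\,\rceil$, $m\le s$ and $\theta=\varepsilon/2$. By \eqref{eq:probe}, the block triangular matrix $\hat L:=L+\hat D-L(0)$ is nonsingular. Its diagonal blocks are known, and its other blocks are those of $L$. We solve $\hat Lx=b$ by block forward substitution, reading the sum $\sum_{j<i}L_{ij}x[j]$ from the answer to the query $(x[1],\ldots,x[i-1],0,\ldots,0)$. Then
\[
\norm{Lx-b}=\norm{(\hat D-L(0))x}\le\theta\norm{Lx}~,
\]
so $\norm{Lx-b}\le\frac\theta{1-\theta}\norm b\le\varepsilon\norm b$. Including the output, we used $s+(m-1)+1\le2s$ queries.

\subsection{Step 3: Following the Path}

Now take blocks of size $1$. The following version of the Schwarz--Pick lemma shows that the path is short when $\kappa$ is close to $1$:

\begin{lemma}\label{lem:speed}
For $0\le r<1$, it holds that $(1-r^2)\norm{L'(r)L(r)^{-1}}\le\kappa-1/\kappa$.
\end{lemma}

\begin{proof}
By \eqref{eq:path}, the function $F(z):=L\bigl(\frac{z+r}{1+rz}\bigr)L(r)^{-1}$ has norm at most $\kappa$ on the disk. Its Taylor series starts with $I+zF_1$, where $F_1=(1-r^2)L'(r)L(r)^{-1}$. Parseval's identity for $F(z)(u+zv)$ gives
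\[
\norm u^2+\norm{F_1u+v}^2\le\kappa^2\left(\norm u^2+\norm v^2\right)~.
\]
Choose a unit vector $u$ with $\norm{F_1u}=\norm{F_1}$, and $v$ of norm $1/\kappa$ in the direction of $F_1u$. The inequality becomes $(\norm{F_1}+1/\kappa)^2\le\kappa^2$.
\end{proof}

By Lemma~\ref{lem:speed} and Gr\"onwall's inequality, for $0\le t\le t'$,
\[
\norm{I-L(\tanh t')L(\tanh t)^{-1}}\le e^{(\kappa-1/\kappa)(t'-t)}-1~.
\]
Also, the point $r_*:=1-\frac1{5\kappa n}$ satisfies $\artanh r_*\le\frac12\log(10\kappa n)$, and $\norm{I-L(1)L(r_*)^{-1}}\le1/5$ by \eqref{eq:path}. So there are $0=r_0<\cdots<r_J=1$, depending only on $\kappa$ and $n$, for which $L_j:=L(r_j)$ satisfy
\[
\norm{I-L_{j+1}L_j^{-1}}\le\frac15~,\qquad J\le2+\frac{(\kappa-1/\kappa)\log(10\kappa n)}{2\log1.2}~.
\]
Obtain $\hat D$ with one query and $\theta=1/5$, and define
\[
X_0:=\hat D^{-1}~,\qquad X_{j+1}:=X_j(2I-L_{j+1}X_j)~.
\]
We claim that $\norm{I-L_jX_j}\le1/4$ for all $j$. For $j=0$, this follows from $\norm{I-\hat DL_0^{-1}}\le1/5$. If it holds for $j$, then $\norm{I-L_{j+1}X_j}\le\frac14+\frac15\cdot\frac54=\frac12$, and $I-L_{j+1}X_{j+1}=(I-L_{j+1}X_j)^2$.

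Applying $X_j$ to a vector recursively costs $2^j-1$ queries. Starting from $x=0$, each update $x\leftarrow x+X_J(b-Lx)$ thus shrinks the residual by a factor of at least $4$, at a cost of $2^J\le4(10\kappa n)^{2(\kappa-1/\kappa)}$ queries. This proves the theorem.

\textbf{Comparison with Krylov methods.} For any fixed $\kappa>1$, GMRES needs $\Omega(n)$ steps to reach some constant accuracy, so both algorithms beat it polynomially. Indeed, let $h(z)=\exp(\frac2\pi\log\kappa\cdot\arctan z)$, and let $L=h(S)$ with $S$ of size $n$. Since $1/\kappa\le|h|^2\le\kappa$ on the disk, $L$ has condition number at most $\kappa$. For some $r<1$ depending on $\kappa$, the function $h$ maps the segment $[-ir,ir]$ onto the unit circle. Let $p$ have degree at most $T$ and $p(0)=1$, and let $H\ge1$ be the maximum of $|p|$ on that circle. Then $|p\circ h|\le H\kappa^{T/2}$ on the disk, and $|p\circ h|=H$ somewhere on the segment. The first $n$ Taylor coefficients of $p\circ h$ form the residual $p(L)e_1$. Splitting the Taylor series at that point, as in the proof of \eqref{eq:toeplitz}, gives $\norm{p(L)e_1}\ge\sqrt{1-r^2}-\kappa^{T/2}r^n$.

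\section{Proof of \thmref{thm:two}}

The upper bound follows from \thmref{thm:upper}, and from conjugate gradients on the normal equations. For the lower bound, we use a chain of $m$ random rotations. The main issue is to keep the size of each rotation linear in $T$, so that $n=O(T^2)$.

\subsection{Step 1: A Chain of Rotations Has No Shortcuts}

\begin{lemma}\label{lem:chain}
Let $m=800T$, let $W_1,\ldots,W_m$ be independent, uniformly random $m\times m$ orthogonal matrices, and let $g$ be a fixed unit vector. Consider a deterministic algorithm with $T$ rounds, in each of which it simultaneously makes one product with every $W_i$ and one with every $W_i^\top$. Its output is within distance $0.6$ of $W_m\cdots W_1g$ with probability less than $2/3$.
\end{lemma}

\begin{proof}
Let $V_i$ be the known part of $W_i$, which has rank at most $2T\le0.1m$, and set $V_{m+1}:=0$. For $0\le i\le j\le m+1$, write $V_{j,i}:=V_j\cdots V_{i+1}$, with $V_{i,i}=I$. For $i\le j\le m$, define
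\[
\mu_{j,i}(u):=\norm{V_{j,i}u}^2-\norm{V_{j+1,i}u}^2~\ge~0~,\qquad
H_i:=\sum_{j=i}^mV_{j,i}^\top V_{j,i}~.
\]
If $u$ is placed at position $i$ and pushed through the known parts, then $\mu_{j,i}(u)$ is the mass that stops at position $j$. These masses sum to $\norm u^2$, and $\sum_{j\ge i}(j-i+1)\mu_{j,i}(u)=u^\top H_iu$. We track the potential
\[
\Psi:=\sum_{j=0}^m\mu_j\psi_j~,\qquad\text{where}\quad\mu_j:=\mu_{j,0}(g)~,\quad\psi_j:=\frac j2+1-\frac{\tr H_j}m~.
\]
Initially, $\Psi=0$. Since $\tr H_j\le m+2Tm$, we always have $\Psi\ge\frac m2\mu_m-2T$.

Let $\tau_i:=\tr\bigl(H_i(I-V_iV_i^\top)\bigr)$, which is at least $0.9m$ as $H_i\succeq I$. From $H_{i-1}=I+V_i^\top H_iV_i$, we get $\psi_i-\psi_{i-1}=1.5-\tau_i/m\le0.6$. Therefore,
\begin{equation}\label{eq:psi}
\psi_j-\psi_{i-1}~\le~0.9-\frac{\tau_i}m+0.6\,(j-i+1)\qquad(j\ge i)~.
\end{equation}

Consider one update $V_i\leftarrow V_i+wv^\top$ as in \eqref{eq:update}, and split its effect as
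\[
\Delta\Psi=\sum_j\mu_j^{\mathrm{new}}\Delta\psi_j+\sum_j\psi_j\Delta\mu_j~.
\]
The first sum has nonpositive conditional mean. Indeed, for $j\ge i$, the value $\psi_j$ does not change. For $j=i-1$, it decreases, since $\tr H_{i-1}$ grows by $w^\top H_iw$. For $j<i-1$, the mass $\mu_j$ does not change, while $\psi_j$ is a concave function of $V_i$, whose increment has mean zero.

As to the second sum, let $u:=V_{i-1,0}\,g$. The mass $\mu_{i-1}$ drops by $(v^\top u)^2$. Each $\mu_j$ with $j\ge i$ gains $(v^\top u)^2\mu_{j,i}(w)$, plus a cross term that is odd in the random vector and so has mean zero. By \eqref{eq:psi},
\[
\E_h\Delta\Psi~\le~\E_h\left[(v^\top u)^2\left(0.9-\frac{\tau_i}m+0.6\,w^\top H_iw\right)\right]~.
\]
For a forward product, $(v^\top u)^2\le\mu_{i-1}$ is fixed, and $\E_hw^\top H_iw\le\tau_i/(0.9m)$. For a backward product, $w^\top H_iw\le m$, and $\E_h(v^\top u)^2\le\mu_{i-1}/(0.9m)$. In both cases, $\E_h\Delta\Psi\le\mu_{i-1}$.

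We reveal the answers of a round in two sweeps, one for forward products and one for backward products, each in the order $i=m,\ldots,1$. Since $\mu_{i-1}$ depends only on $V_1,\ldots,V_i$, it is unchanged from the start of the sweep until $V_i$ is updated. As the masses sum to $1$, each sweep raises $\E\Psi$ by at most $1$. At the end, $\E\Psi\le2T$, and hence $\E\mu_m\le8T/m=0.01$.

By Lemma~\ref{lem:haar}, the conditional mean of the unit vector $W_m\cdots W_1g$ is $V_{m,0}\,g$, whose norm is $\sqrt{\mu_m}$. So the expected inner product between $W_m\cdots W_1g$ and the direction of the output is at most $0.1$. Success with probability $2/3$ would make it at least $\frac23\cdot0.8-\frac13=0.2$.
\end{proof}

\subsection{Step 2: Encoding the Chain as a Triangular System}

Let $\rho:=\frac{\kappa-1}{\kappa+1}$, and keep the notation of Lemma~\ref{lem:chain}. Let $L$ be block bidiagonal, with $2m$ identity blocks on the diagonal, and subdiagonal blocks
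\[
\underbrace{-\rho I,\ldots,-\rho I}_{m-1},~-\rho W_1,\ldots,-\rho W_m~.
\]
Its condition number is at most $\frac{1+\rho}{1-\rho}=\kappa$, and one two-sided query takes one round. Let $b[i]=\rho^{m-i}g$ for $i\le m$, and $b[i]=0$ otherwise, so that $\norm b^2=\sum_{j=0}^{m-1}\rho^{2j}$. The last block of $L^{-1}b$ equals $\rho^m\norm b^2\,W_m\cdots W_1g$, and the last block row of $L^{-1}$ has norm $(\sum_{j=0}^{2m-1}\rho^{2j})^{1/2}\le\sqrt2\norm b$. Thus, a solution with error $\varepsilon$ determines $W_m\cdots W_1g$ up to distance $\sqrt2\,\varepsilon\rho^{-m}$.

Fixing the algorithm's random seed and applying Lemma~\ref{lem:chain}, we find that either $n<2m^2$, or
\[
\rho^m~<~\frac{\sqrt2}{0.6}\,\varepsilon~\le~\varepsilon^{1/3}~.
\]
Since $\log(1/\rho)\le4/\kappa$, the second case gives $m>\frac\kappa{12}\log(1/\varepsilon)$. Recalling that $m=800T$, the theorem follows.

\end{document}
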